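\documentclass{amsart}

\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\operatorname{P}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\numberwithin{equation}{section}

\begin{document}

\title{Reversibility of Heat Death in Closed-Loop Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Generative models are increasingly trained on corpora that contain the output of earlier models. When that output is sampled at a temperature $T\ne1$ the loop degenerates, and for $T>1$ the corpus drifts toward the uniform distribution. This ``heat death'' has been interpreted as the loss of all the knowledge that the corpus first held.

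Convergence of frequencies does not settle whether knowledge is lost. We ask directly whether the human distribution can be estimated from one snapshot of the corpus, taken arbitrarily late, with no record of which items are human.

We show that the answer changes at $T=2$. Below two, every bounded network trained by maximum likelihood keeps a permanent memory of the human distribution, and rescaling its logits restores that distribution up to a quadratic bias, uniformly in time. Above two, heat death erases the initial data in total variation. For a learner that fits the corpus exactly, and $T\ge1$, a corpus grown from $\ell$ human samples is asymptotically worth $(1-T/2)_+\,\ell$ of them. For this learner, recovery below two survives unknown and adaptive mixtures of temperature, top-$k$, nucleus and greedy decoding. It then needs $O(\log n)$ clean samples for $n$ possible outputs, whereas $\Omega(n)$ are needed at $T\ge2$.
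\end{abstract}

\maketitle

\section{Introduction}
Text and images produced by generative models are published alongside human content, and are later collected to train new models. Repeating this cycle can degrade the models~\cite{alemohammad,shumailov}. It also changes the shared corpus, which is the more serious concern: a model can be retrained, but only from the data that is available.

We consider the loop studied by Marchi, Soatto, Chaudhari and Tabuada~\cite{marchi}, in which a model is repeatedly fitted to a growing corpus and adds its own samples to it at a temperature $T$. They show that an accurate learner degenerates whenever $T\ne1$. They conclude that the information in the initial data is eventually lost, so that the internet would cease to be a usable source unless an earlier copy were kept. That conclusion is a statistical claim, and it is stronger than their convergence theorems. The deviation of the corpus from its limit tends to zero, but so does the noise with which the deviation can be measured.

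Later work has concentrated on preventing degeneration. A sufficient share of real data stabilizes the loop~\cite{bertrand}, and bounds on this share under temperature are given in~\cite{gharesifard,fisherrao}. Accumulating data keeps the estimation error bounded when models are sampled without bias, that is, at $T=1$~\cite{barzilai,dey,gerstgrasser}. Minimax rates for recursive estimation with a supply of fresh data are studied in~\cite{kanabar}. Experiments over five rounds of self-training in~\cite{sumit} suggest that the loop changes the confidence of a language model more than its knowledge, and that rescaling logits undoes much of the change. To our knowledge, it has not been determined what can be recovered once degeneration has run its course.

In this work we study that question. Specifically: 1) We prove that $T=2$ is the threshold between permanent memory and erasure for every network with bounded weights and a linear last layer that is trained by maximum likelihood. No expressivity, identifiability or smoothness of the model class is needed. Recovery also holds when temperature is applied token by token, and so does erasure whenever heat death occurs. 2) For an exact learner we compute the asymptotic minimax risk, including its constant, and find that the loop retains the fraction $(1-T/2)_+$ of the human samples. 3) For the same learner we give a recovery procedure that knows nothing about the decoders, which may be chosen adversarially, and that uses only logarithmically many clean samples.

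The closest mathematical precedents concern urns. An exact learner at constant temperature is a nonlinear P\'olya urn with exponent $\beta=1/T$. It is known that its fluctuations change character at $\beta=1/2$, and that one colour eventually stays in the lead exactly when $\beta>1/2$~\cite{khanin,oliveira}. The factor $2\beta-1$ appears in the probability of keeping a lead~\cite{mitzenmacher,oliveira}; see~\cite{gottfried} for an overview. These are relatives of the Kesten--Stigum threshold~\cite{kesten}, which also arises in reconstruction on growing trees~\cite{addario}. The value two is therefore suggested by earlier work, and we borrow the exponential embedding and the basic martingales from the urn literature. Our contributions are the validity of the threshold for arbitrary model classes, where the learner can be a discontinuous function of the data, the exact statistical value of the corpus, and recovery under unknown decoding.

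\section{Notation}
\begin{itemize}
\item The standard basis of $\R^n$, $n\ge2$, is $e_1,\dots,e_n$, and $\one$ is the vector of ones. The orthogonal projection onto $\one^\perp$ is $\Pi$.
\item The probability simplex in $\R^n$ is $\Delta^n$, its subset of strictly positive vectors is $\Delta^n_{>0}$, and $u=\one/n$.
\item We write $\norm{\cdot}$ for the Euclidean norm, $\norm{\cdot}_1$ for the 1-norm, and $x_+=\max\{x,0\}$. Logarithms and quotients of vectors are taken entrywise.
\item $\KL(\cdot\|\cdot)$ is the Kullback--Leibler divergence, and $\TV(X,X')\in[0,1]$ is the total variation distance between the laws of $X$ and $X'$.
\item $\mathcal F_k$ is the history up to time $k$, and $\E[X;A]$ is the expectation of $X$ times the indicator of $A$.
\item To a temperature $T$ we associate the numbers:
$$\beta=\frac1T,\qquad \alpha=1-\frac1T,\qquad \rho=1-\frac T2.$$
\item Positive constants $c,C$, and those implicit in $O(\cdot)$, may change from line to line. Unless stated otherwise they depend neither on the time $k$ nor on the initial sample size $\ell$.
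\end{itemize}

\section{Closed-Loop Learning and Recovery}
\subsection{Sampling with temperature}
A model assigns probabilities to $n$ outputs, identified with $e_1,\dots,e_n$. It does so through a logit vector $z\in\R^{n-1}$ and a fixed smooth diffeomorphism:
$$\psi:\R^{n-1}\to\Delta^n_{>0},\qquad\psi(0)=u.$$
Its nominal distribution is $\psi(z)$, and at temperature $T$ it is sampled from $\psi(\beta z)$. Two choices of $\psi$ are of interest.

For \emph{whole-output temperature}, which is the softmax case of~\cite{marchi}, $\psi$ is the softmax on $\one^\perp\cong\R^{n-1}$. For \emph{token-level temperature}, the outputs are the $n=v^L$ strings of $L$ tokens from a vocabulary of size $v$. The vector $z$ lists the centered next-token logits at each of the $(n-1)/(v-1)$ proper prefixes, and $\psi(z)$ multiplies the corresponding softmax probabilities along each string.

\subsection{Learning process}
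The initial corpus consists of $\ell$ independent samples $Y(1),\dots,Y(\ell)$ from a human distribution $p\in\Delta^n$. For $k\ge\ell$ we define its counts and frequencies, and extend it, by:
\begin{equation}\label{eq:loop}
N(k)=\sum_{j=1}^kY(j),\qquad\Theta^*(k)=\frac{N(k)}k,\qquad\Prob\big(Y(k+1)=e_i\mid\mathcal F_k\big)=q_i(k).
\end{equation}
The vector $q(k)$ is obtained by training a model on the corpus and decoding it, as specified in Sec.~\ref{sec:models}. No human data enters after time $\ell$. We call the event $\mathcal H=\{\Theta^*(k)\to u\}$ \emph{heat death}.

\subsection{Problem statement}
An observer receives $N(k)$, that is, the corpus without dates or provenance. How well can the observer estimate $p$? We look for guarantees that are uniform in $k$, so that they remain valid as the human share $\ell/k$ tends to zero. In the opposite direction, we say that the initial data is \emph{erased} if the laws of $N(k)$ arising from different initial corpora merge in total variation. In that case no procedure can tell the initial corpora apart in the limit.

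\section{Classes of Models}\label{sec:models}
\subsection{Networks}
Our first class allows the model to be far from able to fit the corpus.

\begin{assumption}\label{ass:network}
There is a nonempty compact set $\mathcal Z\subset\R^{n-1}$ such that $tz\in\mathcal Z$ for all $z\in\mathcal Z$ and $t\in[0,1]$. At each time:
$$z(k)\in\arg\min_{z\in\mathcal Z}\KL\big(\Theta^*(k)\,\|\,\psi(z)\big),\qquad\Theta(k)=\psi(z(k)),\qquad q(k)=\psi(\beta z(k)),$$
with ties broken by a rule that depends only on $N(k)$.
\end{assumption}

This is maximum-likelihood training over the set $\mathcal Z$ of logits that the model can express. The condition on $\mathcal Z$ holds for any network that is continuous in its weights, has a linear last layer, and has its weights confined to a closed ball or box centered at zero. Indeed, multiplying the last layer by $t$ multiplies all logits by $t$. This single direction of variation gives all the control of the learner that we need.

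\begin{lemma}\label{lem:learner}
Let $\theta\in\Delta^n$, let $z$ minimize $\KL(\theta\|\psi(\cdot))$ over $\mathcal Z$, and let $T\ge1$. Then:
\begin{gather}
\ip{\theta/\psi(z)-\one}{D\psi(z)z}\ge0,\label{eq:foc}\\
\norm z\le C\norm{\theta-u},\label{eq:small}\\
\ip{\theta-u}{\psi(\beta z)-u}\le\beta\norm{\theta-u}^2+C\norm{\theta-u}^3.\label{eq:gain}
\end{gather}
\end{lemma}
\begin{proof}
The function $t\mapsto\KL(\theta\|\psi(tz))$ is minimized over $[0,1]$ at $t=1$, so its derivative there is nonpositive. Since the entries of $D\psi(z)z$ sum to zero, this is~\eqref{eq:foc}.

Put $x=\theta-u$ and $w=\psi(z)-u$. As $0\in\mathcal Z$, we have $\KL(\theta\|\psi(z))\le\KL(\theta\|u)\le n\norm x^2$. Pinsker's inequality gives $\norm w\le C\norm x$, and~\eqref{eq:small} follows because $\psi^{-1}$ is Lipschitz on $\psi(\mathcal Z)$.

Up to errors $O(\norm x^2)$, the vectors $D\psi(z)z$, $\psi(\beta z)-u$ and $\theta/\psi(z)-\one$ are now equal to $w$, $\beta w$ and $n(x-w)$. Thus~\eqref{eq:foc} gives $\ip{x-w}w\ge-C\norm x^3$, and~\eqref{eq:gain} follows from the identity $\ip xw=\norm x^2-\norm{x-w}^2-\ip{x-w}w$.
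\end{proof}

We also record that heat death does take place in this class.

\begin{lemma}\label{lem:death}
Under Assumption~\ref{ass:network} with whole-output temperature $T>1$, we have $\Prob(\mathcal H)=1$ for every initial corpus.
\end{lemma}
\begin{proof}
Let $V=\KL(\cdot\|u)$, and take $\theta,z$ as in Lemma~\ref{lem:learner}. For the softmax, \eqref{eq:foc} reads $\ip{\theta-\psi(z)}z\ge0$. Hence:
$$V(\theta)=\KL(\theta\|\psi(z))+V(\psi(z))+\ip{\theta-\psi(z)}z\ge V(\psi(z)).$$
The derivative of $t\mapsto V(\psi(tz))$ is $t$ times the variance of the entries of $z$ under $\psi(tz)$. On $[0,1]$ it lies between $ct\norm z^2$ and $Ct\norm z^2$, so $V(\psi(\beta z))\le\kappa V(\psi(z))$ for some $\kappa<1$ independent of $z\in\mathcal Z$. Therefore $V(q(k))\le\kappa V(\Theta^*(k))$.

By the martingale law of large numbers, the difference between $\Theta^*(k)$ and the average of $q(\ell),\dots,q(k-1)$ tends to zero almost surely. Convexity and uniform continuity of $V$ give $\limsup V(\Theta^*(k))\le\kappa\limsup V(\Theta^*(k))$, so this limit is zero.
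\end{proof}

\subsection{Exact learners}
Our sharpest results concern a learner with $\Theta(k)=\Theta^*(k)$, the case of zero approximation error in~\cite{marchi}. We consider one known decoder and a large family of unknown ones.

\begin{assumption}\label{ass:exact}
For all $k\ge\ell$, $q_i(k)=N_i(k)^\beta/Z_k$, where $Z_k=\sum_jN_j(k)^\beta$.
\end{assumption}

\begin{assumption}\label{ass:decoder}
The vectors $q(k)$ are $\mathcal F_k$-measurable and are \emph{no hotter than} $T$, meaning that:
$$N_i(k)>N_j(k)\implies q_i(k)N_j(k)^\beta\ge q_j(k)N_i(k)^\beta.$$
\end{assumption}

Assumption~\ref{ass:decoder} holds for any temperature at most $T$, combined with any truncation that keeps the most probable outputs. This includes top-$k$, nucleus, min-$p$ and greedy decoding. The inequality is linear in $q(k)$, so it also holds for a population of models with different decoders. The population may change at every step, with knowledge of $p$ and of the whole past.

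Under Assumption~\ref{ass:exact}, the late corpus depends on the initial one only through $n$ random times.

\begin{lemma}\label{lem:embedding}
Let Assumption~\ref{ass:exact} hold with $T\ge1$, and let $E_{ij}$ be independent standard exponential variables.
\begin{enumerate}
\item Fix an integer $K>\ell$ and positive initial counts, and put $\sigma_i=\sum_{j=N_i(\ell)}^{K-1}E_{ij}j^{-\beta}$. There are random maps $\Phi_k$, independent of $\sigma$ and not depending on $N(\ell)$, such that $\TV(N(k),\Phi_k(\Pi\sigma))\to0$ as $k\to\infty$.
\item Consider a sequence of sums $\sum_{j=j_0}^{j_1}E_{ij}j^{-\beta}$ along which $j_0^{-2\beta}/\sum_{j=j_0}^{j_1}j^{-2\beta}\to0$. After standardization, these sums converge in total variation to a standard normal variable.
\end{enumerate}
\end{lemma}
\begin{proof}
We use Rubin's construction~\cite{davis}. Let the count of output $i$ move from $j$ to $j+1$ after a waiting time $E_{ij}j^{-\beta}$. By memorylessness, the counts after $k-\ell$ jumps in total have the law of $N(k)$.

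The jumps that take output $i$ above level $K$ occur at the times $\sigma_i+\sum_{j=K}^hE_{ij}j^{-\beta}$, $h\ge K$. For $k\ge nK$, let $\Phi_k$ return $K\one$ plus the counts of the earliest $k-nK$ of all these jumps. This is unchanged by a common shift of the $\sigma_i$, and it equals $N(k)$ whenever $\min_iN_i(k)\ge K$. Since $\beta\le1$, only finitely many jumps precede $\max_i\sigma_i$, so that condition holds for all large $k$ almost surely. This proves (1).

In (2), convergence in distribution follows from Lyapunov's central limit theorem. A sum of independent exponential variables has a log-concave density. Log-concave densities that converge in distribution to a law with a density also converge in total variation~\cite[Proposition 2]{cule}.
\end{proof}

\section{Main Results}
The threshold can be anticipated from two scales. Near $u$, the mean dynamics of an exact learner shrink a deviation like $k^{-\alpha}$, while sampling noise has size $k^{-1/2}$. The deviation stays visible when $\alpha<1/2$, that is, when $T<2$. We first prove that this comparison is correct for every network, and then turn to exact learners.

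\subsection{Temperature below two leads to reversible heat death}
The recovery procedure rescales the logits of the corpus, and needs no knowledge of the architecture:
\begin{equation}\label{eq:cool}
\widehat p(k)=\psi\Big((k/\ell)^{\alpha}\,\psi^{-1}\big(\Theta^*(k)\big)\Big).
\end{equation}
We set $\widehat p(k)=u$ if some count is zero.

\begin{theorem}\label{thm:recover}
Let Assumption~\ref{ass:network} hold with $1\le T\le T_0<2$, and let $p\in\psi(\mathcal Z)$. There is a constant $C$, depending only on $\psi$, $T_0$ and $\max_{z\in\mathcal Z}\norm z$, and a random variable $\Xi\ge0$ such that:
\begin{equation}\label{eq:recover}
\sup_{k\ge\ell}\norm{\widehat p(k)-p}\le C(T-1)\norm{p-u}^2+\Xi,\qquad\E\,\Xi\le\frac C{\sqrt\ell}.
\end{equation}
Further, the trained network alone suffices. For every $k\ge\ell$:
\begin{equation}\label{eq:recovermodel}
\E\norm{\psi\big((k/\ell)^\alpha z(k)\big)-p}\le C(T-1)\norm{p-u}^2+\frac C{\sqrt\ell}.
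\end{equation}
\end{theorem}
\begin{proof}
Write $p=\psi(z^\circ)$ and $r=\max\{\norm{z^\circ},\ell^{-1/4}\}$. Since $\alpha r^2\le C(T-1)\norm{p-u}^2+\ell^{-1/2}$, it is enough to prove both claims with $C\alpha r^2$ as the first term. We may assume $\ell\ge\ell_0$ and $\alpha r\le\epsilon_0$ for constants $\ell_0,\epsilon_0$ of our choice. Otherwise $\alpha r^2+\ell^{-1/2}$ is bounded below, while all the errors are at most $2$.

Put $y_k=\psi^{-1}(\Theta^*(k))$ and $\widehat z_k=(k/\ell)^\alpha y_k$. Let $\nu$ be the first $k\ge\ell$ at which $\widehat z_k$ is undefined or $\norm{\widehat z_k-z^\circ}>r$. For $k<\nu$, \eqref{eq:small} gives:
\begin{equation}\label{eq:apriori}
\norm{y_k}+\norm{z(k)}\le Cr(\ell/k)^\alpha.
\end{equation}
If $\ell_0$ is large, $\Theta(k)$, $\Theta^*(k)$ and $\Theta^*(k+1)$ then lie in a fixed compact convex set $\mathcal K\subset\Delta^n_{>0}$. On $\mathcal K$, the divergence in either order is comparable to the squared distance. In particular, $d_k=\KL(\Theta^*(k)\|\Theta(k))^{1/2}$ is comparable to $\norm{y_k-z(k)}$.

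\emph{Step 1: the corpus stays close to the model class.} The minimizer $z(k)$ may jump, so we follow $d_k$ instead. Fix $k<\nu$ and drop the time index. For some $c_0\in(0,1)$:
$$\ip{\log(\Theta^*/\Theta)}{\Theta-\Theta^*}=-\KL(\Theta^*\|\Theta)-\KL(\Theta\|\Theta^*)\le-(1+2c_0)d^2.$$
We also have $q-\Theta=-\alpha D\psi(z)z+O(\alpha^2\norm z^2)$ and $\log(\Theta^*/\Theta)=\Theta^*/\Theta-\one+O(d^2)$. By~\eqref{eq:foc} the leading term of their inner product is nonpositive, so:
$$\ip{\log(\Theta^*/\Theta)}{q-\Theta}\le C\alpha\norm z\,d^2+C\alpha^2\norm z^2d.$$
If $\epsilon_0$ is small, adding the two estimates and using~\eqref{eq:apriori} gives:
\begin{equation}\label{eq:drift}
\ip{\log(\Theta^*/\Theta)}{q-\Theta^*}\le-(1+c_0)d_k^2+c_0b_kd_k,\qquad b_k=M\alpha^2r^2(\ell/k)^\gamma,
\end{equation}
where $\gamma=\min\{2\alpha,1/2\}$ and $M\ge1$ is a large enough constant.

Let $g_k=(d_k-b_k)_+$. For $\theta\in\mathcal K$ and $b\ge0$ define:
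$$f(\theta)=\KL(\theta\|\Theta(k))^{1/2},\qquad\Gamma(\theta,b)=(f(\theta)-b)_+^2.$$
Along the simplex, $\norm{\nabla f}\le C$ and $\norm{\nabla^2f}\le C/f$ wherever $f>0$. Hence $\Gamma$ has a $C$-Lipschitz gradient. The model $\Theta(k)$ is still available at time $k+1$, so $g_{k+1}^2\le\Gamma(\Theta^*(k+1),b_{k+1})$.

The increment of $\Theta^*$ is $(Y(k+1)-\Theta^*(k))/(k+1)$, and $0\le b_k-b_{k+1}\le b_k/(2k)$. Expanding $\Gamma$ and using~\eqref{eq:drift}, we obtain on $\{k<\nu\}$:
\begin{align*}
\E[g_{k+1}^2\mid\mathcal F_k]&\le g_k^2+\frac{g_k}{k+1}\big(-(1+c_0)d_k+c_0b_k+b_k\big)+\frac C{k^2}\\
&=\Big(1-\frac{1+c_0}{k+1}\Big)g_k^2+\frac C{k^2}.
\end{align*}
Thus $a_k=\E[g_k^2;k<\nu]$ satisfies $(k+1)a_{k+1}\le(k-c_0)a_k+C/k$. Since $p$ belongs to the model class, $a_\ell\le\E\KL(\Theta^*(\ell)\|p)\le(n-1)/\ell$. Induction gives:
\begin{equation}\label{eq:gk}
\E[g_k^2;k<\nu]\le C/k.
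\end{equation}

\emph{Step 2: the rescaled logits barely move.} Let $J_k$ be the derivative of $\psi^{-1}$ at $\Theta^*(k)$, and let $U_{k+1}=Y(k+1)-q(k)$, a bounded martingale difference. For $k<\nu$:
\begin{align*}
J_k\big(q(k)-\Theta^*(k)\big)&=\beta z(k)-y_k+O\big(\norm{\beta z(k)-y_k}^2\big)\\
&=-\alpha y_k+O\big(d_k+\alpha^2\norm{y_k}^2\big)=-\alpha y_k+O(g_k+b_k).
\end{align*}
We expand $\psi^{-1}$ and use $(k/(k+1))^\alpha=1-\alpha/(k+1)+O(k^{-2})$. The term $-\alpha y_k$ cancels, leaving:
\begin{equation}\label{eq:increment}
\widehat z_{k+1}-\widehat z_k=\omega_k\big(J_kU_{k+1}+O(g_k+b_k+k^{-1})\big),\qquad\omega_k=\frac{(k+1)^{\alpha-1}}{\ell^\alpha}.
\end{equation}
Because $T\le T_0<2$, the number $\alpha$ is bounded away from $1/2$, and $\gamma-\alpha\ge c\alpha$. Therefore:
$$\sum_{k\ge\ell}\omega_k^2\le\frac C\ell,\qquad\sum_{k\ge\ell}\frac{\omega_k}{\sqrt k}\le\frac C{\sqrt\ell},\qquad\sum_{k\ge\ell}\omega_kb_k\le C\alpha r^2.$$
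Sum~\eqref{eq:increment} up to time $\nu$. We bound the martingale by Doob's inequality, and the terms $g_k$ by~\eqref{eq:gk} and Minkowski's inequality. Since also $\E\norm{\Theta^*(\ell)-p}^2\le1/\ell$, on $\{\nu>\ell\}$ we get:
$$\sup_{\ell\le k\le\nu}\norm{\widehat z_k-z^\circ}\le C_1\alpha r^2+\Xi_0,\qquad\E\,\Xi_0^2\le C/\ell.$$
We include in $\Xi_0$ a multiple of $\norm{\Theta^*(\ell)-p}$ large enough that $\nu=\ell$ implies $\Xi_0>r/2$.

Decreasing $\epsilon_0$ does not affect $C_1$, so we may assume $C_1\epsilon_0\le1/2$. Then $\nu<\infty$ implies $\Xi_0>r/2$, an event of probability at most $C/(r^2\ell)\le C\ell^{-1/2}$. As $\psi$ is smooth and bounded, $\norm{\psi(z)-p}\le C\norm{z-z^\circ}$ for all $z$. This proves~\eqref{eq:recover}, with $C\Xi_0$ plus twice the indicator of $\{\nu<\infty\}$ as the random term.

Finally, \eqref{eq:gk} gives $(k/\ell)^\alpha\E[\norm{z(k)-y_k};k<\nu]\le C(\alpha^2r^2+\ell^{-1/2})$, which yields~\eqref{eq:recovermodel}.
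\end{proof}

For $1<T<2$, a network whose output has become arbitrarily close to uniform therefore still encodes the human distribution. By~\eqref{eq:recovermodel}, sampling it at temperature $(\ell/k)^{1-1/T}$ brings that distribution back with an error that does not grow with $k$. A small temperature bias causes an error of order $T-1$, however long the loop runs. For any $T<2$, the bias is negligible compared with $\norm{p-u}$ when $p$ is close to uniform.

\begin{remark}
The theorem tolerates adapted perturbations of $q(k)$ of size $O(k^{-1/2})$. They add $Cg_kk^{-3/2}\le c_0g_k^2/(2k+2)+Ck^{-2}$ to the recursion in Step 1, and $O(\omega_kk^{-1/2})$ to~\eqref{eq:increment}. Some restriction of this kind is needed. The fixed error $\delta$ allowed in~\cite{marchi} lets a learner output exactly $u$ whenever the corpus is within $\delta$ of it, after which new samples carry no signal at any temperature.
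\end{remark}

\subsection{Temperature above two leads to erasure}
Above two, every recovery procedure fails, and no choice of architecture can make information survive heat death.

\begin{theorem}\label{thm:erase}
Let Assumption~\ref{ass:network} hold with $T>2$. Let $N(k)$ and $N'(k)$ be the processes started from any two corpora of size $\ell$, with heat death events $\mathcal H$ and $\mathcal H'$. Then:
$$\lim_{k\to\infty}\TV\big(N(k),N'(k)\big)\le\big(1-\Prob(\mathcal H)\big)+\big(1-\Prob(\mathcal H')\big).$$
For whole-output temperature the limit is zero.
\end{theorem}
\begin{proof}
Both processes are Markov chains with the same transitions, so the distance is nonincreasing. Write $X_k=N(k)-ku$, and call a count vector of size $k$ \emph{$R$-central} if $\norm{X_k}\le R\sqrt k$.

\emph{Step 1: under heat death the counts are usually central.} Fix $\beta'\in(\beta,1/2)$. By~\eqref{eq:gain} there is $r_0>0$ such that $\norm{\Theta^*(k)-u}\le r_0$ implies:
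$$\E[\norm{X_{k+1}}^2\mid\mathcal F_k]\le\norm{X_k}^2+2\ip{X_k}{q(k)-u}+1\le\Big(1+\frac{2\beta'}k\Big)\norm{X_k}^2+1.$$
Fix $K\ge\ell$, and let $v_k$ be the expectation of $\norm{X_k}^2$ on the event that $\norm{\Theta^*(j)-u}\le r_0$ for all $K\le j<k$. Then $v_{k+1}\le(1+2\beta'/k)v_k+1$, so $\limsup v_k/k\le1/(1-2\beta')$. On $\mathcal H$ the frequencies remain within $r_0$ of $u$ from some time on. Markov's inequality, followed by $K\to\infty$, gives:
\begin{equation}\label{eq:tight}
\limsup_{k\to\infty}\Prob\big(\norm{X_k}>R\sqrt k\big)\le1-\Prob(\mathcal H)+\frac1{(1-2\beta')R^2}.
\end{equation}

\emph{Step 2: central states have overlapping futures.} Take two $R$-central states of size $k$, and let $P_1,P_2$ be the resulting laws of the counts at time $2k$. Let $Q_1,Q_2$ be the laws obtained by adding $k$ independent uniform samples instead.

By Stirling's formula, for large $k$ both $Q_1$ and $Q_2$ give mass at least $c(R)k^{-(n-1)/2}$ to each count vector of size $2k$ within distance $\sqrt k$ of $2ku$. Hence $\sum\min\{Q_1,Q_2\}\ge\epsilon_1$ for some $\epsilon_1=\epsilon_1(R)>0$.

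The entries of $q(j)$ are bounded away from zero, so~\eqref{eq:small} gives $\KL(u\|q(j))\le C\norm{X_j}^2/j^2$. Under uniform sampling, $\E\norm{X_j}^2\le(R^2+1)k$ for $k\le j<2k$. The chain rule and data processing therefore give $\KL(Q_i\|P_i)\le C(R^2+1)$. Since $\E_{Q_i}(\log(Q_i/P_i))_+\le\KL(Q_i\|P_i)+1$, there is $M=M(R)$ such that $P_i\ge e^{-M}Q_i$ outside a set of $Q_i$-mass $\epsilon_1/4$. Consequently:
$$\sum\min\{P_1,P_2\}\ge e^{-M}\epsilon_1/2=:\epsilon_2(R)>0.$$

\emph{Step 3: coupling.} Observe the chains at the times $k_j=2^j\ell$ and couple each transition maximally. Once they agree, they continue to agree. Let $s_j$ be the probability that they differ at time $k_j$. For large $j$, Step 2 gives:
$$s_j-s_{j+1}\ge\epsilon_2(R)\,\Prob\big(\text{at time $k_j$ they differ and both are $R$-central}\big).$$
The sequence $s_j$ converges, so the probability on the right tends to zero. Thus $\lim s_j$ is at most the sum of the bounds~\eqref{eq:tight} for the two chains. Letting $R\to\infty$ proves the inequality. The last claim follows from Lemma~\ref{lem:death}.
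\end{proof}

Together, the two theorems give a threshold that is the same for all architectures.

\begin{corollary}
Let Assumption~\ref{ass:network} hold with whole-output temperature and $\mathcal Z\ne\{0\}$. If $1<T<2$, then for every $M$ there are $M$ fixed human distributions that can be identified from $N(k)$, simultaneously for all $k\ge\ell$, with error probability $O(\ell^{-1/2})$. If $T>2$, then for every $\ell$ and any two human distributions, the laws of $N(k)$ merge in total variation.
\end{corollary}
\begin{proof}
Take $0\ne z\in\mathcal Z$ and the distributions $\psi(jtz)$, $1\le j\le M$. For small $t$ their mutual distances are at least $ct$, while the bias in~\eqref{eq:recover} is at most $CM^2t^2$. Fix a small $t$, choose the distribution nearest to $\widehat p(k)$, and apply Markov's inequality to $\Xi$. For the second claim, average Theorem~\ref{thm:erase} over the initial corpora.
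\end{proof}

\subsection{Exact learning retains a fraction $1-T/2$ of the human data}
For an exact learner the bias can be removed, and the remaining loss can be computed. Fix $0<a<1/n$, let $\mathcal P=\{p\in\Delta^n\mid\min_ip_i\ge a\}$, and define the minimax risk:
$$\mathcal R(\ell,k)=\inf_{\widehat p}\,\sup_{p\in\mathcal P}\E\norm{\widehat p(N(k))-p}^2.$$
The estimator may depend on $\ell$ and $T$. For the clean corpus, the classical value is $\mathcal R(\ell,\ell)\sim(1-1/n)/\ell$.

\begin{theorem}\label{thm:law}
Let Assumption~\ref{ass:exact} hold. If $1\le T<2$, then as $\ell\to\infty$:
\begin{equation}\label{eq:law}
\sup_{k\ge\ell}\mathcal R(\ell,k)\sim\frac{1-1/n}{(1-T/2)\,\ell}.
\end{equation}
If $T\ge2$, then $\TV(N(k),N'(k))\to0$ for any two initial corpora with the same size and the same support.
\end{theorem}
\begin{proof}
Constants may depend on $n$, $a$ and $T$. Let $G(x)=\sum_{j=1}^{x-1}j^{-\beta}$ for integers $x\ge1$, interpolated linearly. For $T<2$ we will use:
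\begin{equation}\label{eq:rho}
1+\frac1{2\beta-1}=\frac1\rho.
\end{equation}

\emph{Upper bound.} Let $\widehat N\in[1,\infty)^n$ be the vector of sum $\ell$ for which $G(N_i(k))-G(\widehat N_i)$ does not depend on $i$. There is at most one, since $G$ is strictly increasing. If there is none, or if some count is zero, put $\widehat N=\ell u$. Our estimator is $\widehat N/\ell$.

Abbreviate $N=N(\ell)$, $\theta=\Theta^*(\ell)$ and $q=q(\ell)$. We condition on $\mathcal F_\ell$ and assume $\min_iN_i\ge a\ell/2$, which fails with probability at most $Ce^{-c\ell}$. With auxiliary independent standard exponential variables $E_j$, define:
$$\xi_i(k)=G(N_i(k))-G(N_i)-\sum_{j=\ell}^{k-1}\frac{E_j}{Z_j},\qquad\eta_i=N_i^\beta\,\xi_i(k).$$
The increment of $\xi_i$ at time $j$ is $Y_i(j+1)N_i(j)^{-\beta}-E_j/Z_j$, and both terms have conditional mean $1/Z_j$. Because $\E E_j^2=2$, the increments of different coordinates are conditionally orthogonal, and the conditional second moment of the $i$-th equals the conditional mean of $Y_i(j+1)N_i(j)^{-2\beta}$. Hence the $\eta_i$ are centered and uncorrelated, with:
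\begin{equation}\label{eq:eta}
\E[\eta_i^2\mid\mathcal F_\ell]\le N_i^{2\beta}\sum_{j\ge N_i}j^{-2\beta}\le\frac{N_i}{2\beta-1}+1.
\end{equation}
Since $Z_j\ge j^\beta$, the quadratic variation of $\xi_i$ is at most $2\sum_{j\ge N_i}j^{-2\beta}+2\sum_{j\ge\ell}E_j^2j^{-2\beta}$. Its $L^2$ norm is $O(\ell^{1-2\beta})$, so Burkholder's inequality gives $\E[\norm\eta^4\mid\mathcal F_\ell]\le C\ell^2$.

Put $F_i(x)=N_i^\beta(G(N_i+x)-G(N_i))$. The conditions defining $\widehat N$ say that for some real $\lambda$:
$$F_i(\widehat N_i-N_i)=\eta_i-\lambda q_i\quad\text{for all }i,\qquad\sum_i(\widehat N_i-N_i)=0.$$
For $|x|\le a\ell/4$ and large $\ell$, the slope of $F_i$ lies between positive constants, and $F_i(x)=x+O(1+x^2/\ell)$. As $\lambda$ crosses the interval $|\lambda|\le\norm\eta/\min_iq_i$, every $\eta_i-\lambda q_i$ passes from nonnegative to nonpositive values. If $\norm\eta\le c\ell$, the intermediate value theorem thus gives a solution with $\norm{\widehat N-N}\le C\norm\eta$. Summing the equations determines $\lambda$, and we find:
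$$\widehat N-N=\sum_i\eta_i(e_i-q)+O\big(1+\norm\eta^2/\ell\big).$$
This also holds when $\norm\eta>c\ell$, because $\norm{\widehat N-N}\le2\ell$. The remainder is bounded in $L^2$, uniformly in $k$.

The ratio $\theta_i/q_i$ is a nondecreasing function of $q_i$, so Chebyshev's association inequality under $q$ gives $\ip\theta q\ge\norm q^2$. Therefore:
$$\sum_i\theta_i\norm{e_i-q}^2=1-2\ip\theta q+\norm q^2\le1-\norm q^2\le1-1/n.$$
By~\eqref{eq:eta}, the second moment of $\sum_i\eta_i(e_i-q)$ is at most $(1-1/n)\ell/(2\beta-1)+C$. This sum is conditionally centered, hence uncorrelated with $N-\ell p$, whose second moment is at most $(1-1/n)\ell$. By~\eqref{eq:rho}, $\E\norm{\widehat N-\ell p}^2\le(1-1/n)\ell/\rho+O(\sqrt\ell)$, uniformly in $k$ and $p$.

\emph{Lower bound.} Fix $A>1$, and put $K=\lceil A\ell\rceil$ and $\mu=\ell/n$. With $\sigma$ as in Lemma~\ref{lem:embedding}, let $W=-\mu^\beta\ell^{-1/2}\Pi\sigma$. (Set $W=0$ if an initial count is zero, an event of vanishing probability.) For each $\ell$, choose $k$ so large that the distance in Lemma~\ref{lem:embedding}(1) is at most $1/\ell$ for each of the finitely many positive initial count vectors. Up to a vanishing error in total variation, any estimator based on $N(k)$ is then a randomized function of $W$.

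Conditionally on $N(\ell)=\mu\one+\sqrt\ell\,x$, and uniformly for bounded $x$, the mean of $W$ is $x+o(1)$. The $\sigma_i$ are conditionally independent, and:
$$\operatorname{var}\big(\mu^\beta\ell^{-1/2}\sigma_i\big)\to\frac{v_A}n,\qquad v_A=\frac{1-(nA)^{1-2\beta}}{2\beta-1}.$$
By Lemma~\ref{lem:embedding}(2), the conditional law of $W$ is within $o(1)$ of $\mathcal N(x,v_A\Pi/n)$ in total variation, uniformly for bounded $x$. Now take $p=u+h/\sqrt\ell$ with $h\in\one^\perp$ fixed. Then $x$ converges in distribution to $\mathcal N(h,\Pi/n)$. The corresponding mixtures of Gaussian densities on $\one^\perp$ converge pointwise, so by Scheff\'e's lemma:
$$W\to\mathcal N\big(h,(1+v_A)\Pi/n\big)\quad\text{in total variation}.$$

Give $h$ the prior $\mathcal N(0,s\Pi)$, under which $\Prob(p\notin\mathcal P)\to0$. The pair $(h,W)$ converges in total variation to a Gaussian pair. In the limit, the posterior of $h$ is a translate of the law of:
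$$\zeta\sim\mathcal N\Big(0,\big(s^{-1}+n/(1+v_A)\big)^{-1}\Pi\Big).$$
Translating a centered Gaussian cannot increase the mass of a centered ball~\cite{anderson}. Hence the limiting Bayes risk for the bounded loss $\min\{\norm\cdot^2,M\}$ is $\E\min\{\norm\zeta^2,M\}$, and:
$$\liminf_{\ell\to\infty}\,\ell\sup_k\mathcal R(\ell,k)\ge\E\min\{\norm\zeta^2,M\}.$$
Letting $M$, $s$ and $A$ tend to infinity in turn, and using~\eqref{eq:rho}, gives $(1-1/n)/\rho$.

\emph{The case $T\ge2$.} Outputs with zero count never appear, so we may assume full support. Write $\sigma=\sigma^0+S$, where $S_i=\sum_{j=\ell}^{K-1}E_{ij}j^{-\beta}$. The vector $\sigma^0$ is independent of $S$ and does not depend on $K$, while the law of $S$ does not depend on the initial counts. Since $2\beta\le1$, the variance of $S_i$ diverges as $K\to\infty$. Lemma~\ref{lem:embedding}(2) gives $\TV(S+x,S)\to0$ for each fixed $x\in\R^n$, and hence $\TV(\sigma,S)\to0$. By Lemma~\ref{lem:embedding}(1), $\limsup_k\TV(N(k),N'(k))\le\TV(\sigma,\sigma')$ for every $K$, so the limit is zero.
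\end{proof}

Equation~\eqref{eq:law} says that unlimited self-training costs the same as discarding a fraction $T/2$ of the human data. At $T=1$ this is the doubling of variance in the classical P\'olya urn. At $T=1.2$ the corpus converges to the uniform distribution, yet it is still worth $0.4\,\ell$ human samples. The statistical value of the corpus thus has no jump at $T=1$, where heat death begins, and it vanishes at $T=2$.

\subsection{Unknown decoders lead to a logarithmic need for clean data}
On the public web, the observer knows neither the decoders nor the amount of synthetic data, and many decoders are cold enough to cause mode collapse. We show that the \emph{ranking} of the outputs survives all of this. The next lemma uses the martingale of the elephant random walk~\cite{bercu}, which becomes a submartingale under Assumption~\ref{ass:decoder}. A decoder no hotter than some $T<1$ is also no hotter than $1$, so we take $T\ge1$.

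\begin{lemma}\label{lem:pair}
Let Assumption~\ref{ass:decoder} hold with $1\le T<2$. If $p_i>p_j$, then:
$$\Prob\big(N_i(k)\le N_j(k)\text{ for some }k\ge\ell\big)\le\exp\Big(-\frac{\rho\ell}3\big(\sqrt{p_i}-\sqrt{p_j}\big)^2\Big).$$
\end{lemma}
\begin{proof}
Call the event $\mathcal I$. Write $s=N_i+N_j$ and $g=N_i-N_j$, with initial values $s_0$ and $g_0$. Suppose $g_0>0$. Define $\gamma_{s_0}=1$ and $\gamma_{s+1}=(1+\beta/s)\gamma_s$. Then $s\gamma_s^{-2}-(s+1)\gamma_{s+1}^{-2}\ge(2\beta-1)\gamma_{s+1}^{-2}$, and telescoping gives $\sum_{s>s_0}\gamma_s^{-2}\le s_0/(2\beta-1)$.

While $g>0$, condition on the past and on the next sample being $e_i$ or $e_j$. The increment $\zeta=\pm1$ of $g$ then has mean at least:
$$\tanh\Big(\frac\beta2\log\frac{N_i}{N_j}\Big)\ge\beta\tanh\Big(\frac12\log\frac{N_i}{N_j}\Big)=\frac{\beta g}s,$$
by concavity of $\tanh$ on $[0,\infty)$, with $\tanh\infty=1$. The ratio $g/\gamma_s$ changes by $(\zeta-\beta g/s)/\gamma_{s+1}$. Other samples leave $g$ and $s$ unchanged. By Hoeffding's lemma, for every $\lambda\ge0$ the process:
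$$\exp\Big(-\frac{\lambda g}{\gamma_s}+\frac{\lambda^2}2\sum_{s'>s}\gamma_{s'}^{-2}\Big)$$
is a supermartingale until $g$ reaches zero, at which time it is at least one. Hence:
$$\Prob(\mathcal I\mid\mathcal F_\ell)\le\exp\Big(-\lambda g_0+\frac{\lambda^2s_0}{2(2\beta-1)}\Big).$$
This bound is trivially true if $g_0\le0$.

Given $s_0$, the variable $g_0$ is a sum of $s_0$ independent signs of mean $\chi=(p_i-p_j)/(p_i+p_j)$. Hoeffding's lemma, \eqref{eq:rho} and the choice $\lambda=\rho\chi$ give $\Prob(\mathcal I\mid s_0)\le e^{-ts_0}$, where $t=\rho\chi^2/2\le1/4$. As $s_0$ is binomial and $1-e^{-t}\ge2t/3$:
$$\Prob(\mathcal I)\le\exp\big(-\ell(p_i+p_j)(1-e^{-t})\big)\le\exp\Big(-\frac{\rho\ell}3\,\frac{(p_i-p_j)^2}{p_i+p_j}\Big).$$
The last fraction is at least $(\sqrt{p_i}-\sqrt{p_j})^2$.
\end{proof}

Rank the outputs by decreasing $N_i(k)$, breaking ties by index. Let $p^{(k)}$ be the rearrangement of $p$ that gives the $r$-th largest probability to the output of rank $r$. An observer who knows the sorted values of $p$, for example from a Zipf law, can compute $p^{(k)}$ from the corpus.

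Otherwise, suppose that the observer has $m\ge1$ samples from $p$, independent of the loop. We apply Birg\'e's histogram~\cite{birge} to the ranks. Put $\epsilon=(\log n/m)^{1/3}$, and group the ranks $r$ into the blocks $(1+\epsilon)^j\le r<(1+\epsilon)^{j+1}$, $j\ge0$. Let $\widetilde p(k)$ give each block its frequency among the $m$ samples, spread evenly over its outputs. This estimator uses neither $\ell$, nor $T$, nor the decoders.

\begin{theorem}\label{thm:rank}
Let Assumption~\ref{ass:decoder} hold with $1\le T<2$. For all $n$, $\ell$ and $p\in\Delta^n$:
\begin{equation}\label{eq:rank}
\E\sup_{k\ge\ell}\norm{p^{(k)}-p}_1\le8\sqrt{\frac n{(1-T/2)\,\ell}}.
\end{equation}
Further, for every $k\ge\ell$:
\begin{equation}\label{eq:birge}
\E\norm{\widetilde p(k)-p}_1\le16\sqrt{\frac n{(1-T/2)\,\ell}}+4\Big(\frac{\log n}m\Big)^{1/3}.
\end{equation}
\end{theorem}
\begin{proof}
For $t>0$ let $A_t=\{i\mid p_i>t^2\}$, and let $B_t$ be the set of the $|A_t|$ highest ranked outputs at time $k$. Then:
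$$\norm{p^{(k)}-p}_1=\int_0^\infty|A_t\triangle B_t|\,2t\,\mathrm dt.$$
Let $I_t$ count the pairs $i\in A_t$, $j\notin A_t$ such that $N_i\le N_j$ at some time. The sets $A_t\setminus B_t$ and $B_t\setminus A_t$ have equal size, and every pair in their product is counted. Hence $|A_t\triangle B_t|\le2\sqrt{I_t}$ for all $k$ at once.

Put $\kappa=\rho\ell/3$ and $w_i(t)=\exp(-\kappa(\sqrt{p_i}-t)^2)$. If $\sqrt{p_i}>t\ge\sqrt{p_j}$, the bound of Lemma~\ref{lem:pair} is at most $w_i(t)w_j(t)$. Thus:
$$\E I_t\le\Big(\sum_{i\in A_t}w_i(t)\Big)\Big(\sum_{j\notin A_t}w_j(t)\Big)\le\frac14\Big(\sum_iw_i(t)\Big)^2.$$
By Jensen's inequality, the left side of~\eqref{eq:rank} is at most:
$$\sum_i\int_0^\infty w_i(t)\,2t\,\mathrm dt\le\sum_i\Big(2\sqrt{\frac{\pi p_i}\kappa}+\frac1\kappa\Big)\le2\sqrt{3\pi}\,x+3x^2,\qquad x=\sqrt{\frac n{\rho\ell}}.$$
This is at most $8x$ if $x\le1/4$. For larger $x$, \eqref{eq:rank} is trivial.

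For~\eqref{eq:birge} we may assume $\epsilon\le1$. Let $F$ be the operator that averages a vector over each block. It is a contraction in the 1-norm. Consider the uniform distribution on the first $r$ ranks. Only the block containing $r$ is changed by $F$. If this block has $b$ ranks, of which $h\ge1$ are at most $r$, then $b-1\le\epsilon r$, and the change has 1-norm:
$$\frac{2h(b-h)}{br}\le\frac{2(b-1)}r\le2\epsilon.$$
The vector $p^{(k)}$ is a mixture of such distributions, so $\norm{Fp^{(k)}-p^{(k)}}_1\le2\epsilon$. It follows that $\norm{Fp-p}_1\le2\epsilon+2\norm{p^{(k)}-p}_1$.

There are $J\le1+\log n/(\epsilon\log2)$ nonempty blocks. Given the corpus, the block counts of the clean samples are multinomial, and the Cauchy--Schwarz inequality gives $\E\norm{\widetilde p(k)-Fp}_1\le\sqrt{(J-1)/m}\le2\epsilon$. Adding the two bounds and using~\eqref{eq:rank} completes the proof.
\end{proof}

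For $\ell\ge n$, the minimax 1-norm error from $\ell$ clean samples has order $\sqrt{n/\ell}$, and the lower bound is attained among distributions with entries comparable to $1/n$~\cite{han}. So, for fixed $T<2$, an initial corpus of order $n/\delta^2$ samples is enough for accuracy $\delta$ after any amount of self-training, as it was before. The only additional requirement is $O(\delta^{-3}\log n)$ clean samples.

At a constant temperature $T\ge2$, Theorem~\ref{thm:law} shows that only the support of the initial corpus survives. For the distributions just mentioned and $\ell\gg n\log n$, this support is full with high probability, so as $k\to\infty$ the observer needs $\Omega(n/\delta^2)$ clean samples. The need for clean data therefore jumps from logarithmic to linear in $n$ at temperature two.

\begin{remark}
Some side information is necessary under Assumption~\ref{ass:decoder}, because the ranking can be all that survives. Start from positive counts. For $j=n,n-1,\dots,1$, decode at temperature $T$ from the $j$ most frequent outputs until the least frequent of them has count $K_j$, and then drop that output. If $K_n\ll K_{n-1}\ll\dots\ll K_1$ are chosen large enough, then with probability arbitrarily close to one the final count vector is a permutation of $(K_1,\dots,K_n)$.
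\end{remark}

\begin{remark}
The proof of Lemma~\ref{lem:pair} involves only two counts. It applies unchanged to an exact learner of strings whose token-level decoders are no hotter than $T$, by counting the strings that extend a given prefix by token $i$ or by token $j$. Here $p_i$ and $p_j$ are the human probabilities of the two extended prefixes. The next-token ranking after each prefix is therefore preserved with the same bound.
\end{remark}

\section{Conclusion}
A closed loop can degenerate without losing its initial knowledge. Heat death begins as soon as the temperature exceeds one, but erasure begins only at two, and this threshold does not depend on the architecture. For an exact learner below two, the corpus retains a fraction $1-T/2$ of its original statistical value, and logarithmically many clean samples make it usable even when the decoders are unknown.

Our results assume that data accumulates and that training attains the maximum likelihood. For general networks, the constants depend on the number of outputs, the recovery has the bias shown in~\eqref{eq:recover}, and we have not treated $T<1$ or the endpoint $T=2$. With token-level temperature, our erasure theorem takes heat death as a hypothesis. It remains to be determined how much of the retained knowledge survives the optimization errors of practical training.

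\begin{thebibliography}{99}

\bibitem{addario}
L.~Addario-Berry, L.~Devroye, G.~Lugosi, and V.~Velona, \emph{Broadcasting on random recursive trees}, Ann. Appl. Probab. \textbf{32} (2022), 497--528.

\bibitem{alemohammad}
S.~Alemohammad et~al., \emph{Self-consuming generative models go MAD}, International Conference on Learning Representations (ICLR), 2024.

\bibitem{anderson}
T.~W. Anderson, \emph{The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities}, Proc. Amer. Math. Soc. \textbf{6} (1955), 170--176.

\bibitem{barzilai}
D.~Barzilai and O.~Shamir, \emph{When models don't collapse: On the consistency of iterative MLE}, arXiv:2505.19046 (2025).

\bibitem{bercu}
B.~Bercu, \emph{A martingale approach for the elephant random walk}, J. Phys. A \textbf{51} (2018), 015201.

\bibitem{bertrand}
Q.~Bertrand et~al., \emph{On the stability of iterative retraining of generative models on their own data}, International Conference on Learning Representations (ICLR), 2024.

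\bibitem{birge}
L.~Birg\'e, \emph{On the risk of histograms for estimating decreasing densities}, Ann. Statist. \textbf{15} (1987), 1013--1022.

\bibitem{cule}
M.~Cule and R.~Samworth, \emph{Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density}, Electron. J. Stat. \textbf{4} (2010), 254--270.

\bibitem{davis}
B.~Davis, \emph{Reinforced random walk}, Probab. Theory Related Fields \textbf{84} (1990), 203--229.

\bibitem{dey}
A.~Dey and D.~Donoho, \emph{Universality of the $\pi^2/6$ pathway in avoiding model collapse}, arXiv:2410.22812 (2024).

\bibitem{gerstgrasser}
M.~Gerstgrasser et~al., \emph{Is model collapse inevitable? Breaking the curse of recursion by accumulating real and synthetic data}, arXiv:2404.01413 (2024).

\bibitem{gharesifard}
B.~Gharesifard and P.~Tabuada, \emph{Preventing model collapse when training LLMs with synthetic data}, IEEE Conference on Decision and Control (CDC), 2025.

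\bibitem{gottfried}
T.~Gottfried and S.~Grosskinsky, \emph{Asymptotics of generalized P\'olya urns with non-linear feedback}, arXiv:2303.01210 (2023).

\bibitem{han}
Y.~Han, J.~Jiao, and T.~Weissman, \emph{Minimax estimation of discrete distributions under $\ell_1$ loss}, IEEE Trans. Inform. Theory \textbf{61} (2015), 6343--6354.

\bibitem{kanabar}
M.~Kanabar and M.~Gastpar, \emph{Model non-collapse: Minimax bounds for recursive discrete distribution estimation}, arXiv:2501.19273 (2025).

\bibitem{kesten}
H.~Kesten and B.~P. Stigum, \emph{Additional limit theorems for indecomposable multidimensional Galton--Watson processes}, Ann. Math. Statist. \textbf{37} (1966), 1463--1481.

\bibitem{khanin}
K.~Khanin and R.~Khanin, \emph{A probabilistic model for the establishment of neuron polarity}, J. Math. Biol. \textbf{42} (2001), 26--40.

\bibitem{fisherrao}
M.~Marchi, J.~P. Silvestre, B.~Gharesifard, and P.~Tabuada, \emph{Preventing model collapse: A Fisher-Rao perspective on the dynamics of training with synthetic data}, arXiv:2609.18878 (2026).

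\bibitem{marchi}
M.~Marchi, S.~Soatto, P.~Chaudhari, and P.~Tabuada, \emph{Heat death of generative models in closed-loop learning}, arXiv preprint (April 2024).

\bibitem{mitzenmacher}
M.~Mitzenmacher, R.~Oliveira, and J.~Spencer, \emph{A scaling result for explosive processes}, Electron. J. Combin. \textbf{11} (2004), R31.

\bibitem{oliveira}
R.~Oliveira, \emph{Balls-in-bins processes with feedback and Brownian motion}, Combin. Probab. Comput. \textbf{17} (2008), 87--110.

\bibitem{shumailov}
I.~Shumailov et~al., \emph{AI models collapse when trained on recursively generated data}, Nature \textbf{631} (2024), 755--759.

\bibitem{sumit}
D.~Sumit, S.~F. Jahan, and F.~Sadeque, \emph{Temperature, not knowledge: What recursive self-training and its remedies do to a language model's confidence}, arXiv:2611.01059 (2026).

\end{thebibliography}

\end{document}
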